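# Inertial alternating structure-adapted Bregman proximal gradient descent without symmetry: a rate on abstract sets and the exact line search threshold for Burg's entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The inertial alternating structure-adapted Bregman proximal (IASABP) algorithm of Gao, Cai, Wang and Han accepts an extrapolation through a Bregman test with a parameter $\theta$. Its $O(1/K)$ rate, measured by Bregman distance, is known when $\theta$ is below the symmetry coefficient of the kernel. This coefficient is zero whenever the abstract set is not the whole space, and we ask which $\theta$ are admissible then.

Let $L$ be the relative smoothness constant, $\tau<1/L$ a constant step size, and $a\le 1$ a bound on the trial inertial parameters. We prove the rate for log-determinant barriers and their mixtures, including the Burg, Shannon and von Neumann entropies, when $\theta<(1-\tau L)/(1+a)$ in each block. Every self-concordant barrier also has a nonempty admissible range. In dimension at least two, the bound is exact for Burg's entropy, and the exact bound for Shannon's entropy with $\tau L\ge 0.3$ is $1-\tau L$. Above these values there are problems on which the iterates cycle through four noncritical points. For a convex smooth part, both thresholds are multiplied by $1+\tau L$, and the cycles occur on strongly convex problems.

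**Keywords** Bregman distance · Inertial · Line search · Symmetry coefficient · Logarithmic barrier · Periodic orbit

**Mathematics Subject Classification** 90C26 · 90C25 · 65K05

## 1 Introduction

Given nonempty open convex sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, we study

$$\min_{x\in\bar X,\ y\in\bar Y}\ \Phi(x,y)=F(x)+G(y)+H(x,y),\tag{1}$$

where $H$ is biconvex, and $F$ and $G$ are smooth relative to kernels $h$ and $\psi$ that encode the abstract sets $X$ and $Y$.

For the unconstrained problem, Nikolova and Tan [12] linearized $F$ and $G$ and treated $H$ by alternating proximal steps. Gao, Cai, Wang and Han [5] combined this scheme with relative smoothness [2, 3], so that the kernels absorb the constraints. Their inertial variant, IASABP, linearizes at $\bar x^k=x^k+\alpha_k(x^k-x^{k-1})$ and reduces $\alpha_k$ until

$$D_h(x^k,\bar x^k)\le\frac{\theta}{1+\tau L_h}\,D_h(x^k,x^{k-1}).\tag{2}$$

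The closest earlier tests, due to Zhang et al. [16] and Mukkamala et al. [9], have $D_h(x^{k-1},x^k)$ on the right, and with that order the descent inequality telescopes. In (2) the arguments are reversed. The analysis in [5, Lemma 3.4] exchanges them by means of the symmetry coefficient $\alpha(h)$ of [2] (see also [13]), and therefore requires $\theta<\alpha(h)$.

However, $\alpha(h)=0$ for every kernel as soon as $X\ne\mathbb R^n$ (Proposition 2.2). Thus the known rate of IASABP covers no problem with a proper abstract set, although the method performs well in [5] with Burg's entropy and $\theta=0.99$. Later inertial Bregman schemes, such as the two-step method [7] and the mirror extrapolation of [15], use other acceptance rules. We know of no answer to the following question.

*For which $\theta$ is the test (2) safe when the kernel has no symmetry?*

In this paper we replace $\alpha(h)$ by a coefficient that remains positive on abstract sets. It uses the term $(1-\tau L_h)D_h(x^{k+1},\bar x^k)$, which appears in the descent estimates of [5, 16] and is discarded there. For constant step sizes and trial inertial parameters at most $a$, we obtain the following conditions for the $O(1/K)$ rate, stated for the $x$-block.

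| Kernel | Sufficient condition | Optimality, in dimension $\ge2$ |
|---|---|---|
| Burg's entropy | $\theta<(1-\tau L_h)/(1+a)$ | exact |
| Shannon's entropy, $\tau L_h\ge0.3$ | $\theta<1-\tau L_h$ | exact |
| Log-determinant barriers and their mixtures | $\theta<(1-\tau L_h)/(1+a)$ | best for the class |
| $\nu$-self-concordant barriers | $\theta<(1-\tau L_h)/(122\nu^{3/2})$ | not claimed |

If $F$ is convex, each bound is multiplied by $1+\tau L_h$, and the first two remain exact. We prove exactness by constructing periodic orbits. Cycles of momentum methods are known in Euclidean geometry [6, 8], and like [6] we realize a prescribed cycle by convex interpolation. In Euclidean geometry, though, (2) excludes cycles for every $\theta<1$, so ours are caused by the asymmetry of the distance.

Section 2 introduces and estimates the new coefficient. Section 3 proves the rate, global convergence for Burg's entropy on a class of strictly convex problems, and exactness. Section 4 treats the Poisson linear inverse problem, and Section 5 concludes.

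## 2 Preliminaries

We write $\partial H$ for the limiting subdifferential, $\partial_xH$ and $\partial_yH$ for the partial subdifferentials, and $N_C$ for the normal cone of a convex set $C$. Throughout,

$$\rho(t)=t-1-\log t,\qquad t>0.$$

### 2.1 Generalized Bregman function and symmetry coefficient

**Definition 2.1** [2, 5] Let $\Omega$ be a nonempty open convex set. The class $\mathcal G(\Omega)$ consists of the proper lower semicontinuous convex functions $h$ with the following properties: $\operatorname{dom}\partial h=\operatorname{int}\operatorname{dom}h=\Omega$; $h$ is differentiable and strictly convex on $\Omega$; and $\langle\nabla h(x),u-x\rangle\to-\infty$ for every $u\in\Omega$ as $x$ tends to a boundary point. For $h\in\mathcal G(\Omega)$, put

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad \alpha(h)=\inf_{x\ne y\in\Omega}\frac{D_h(x,y)}{D_h(y,x)}.$$

Burg's entropy $-\sum_i\log x_i$ gives $D_h(x,y)=\sum_i\rho(x_i/y_i)$. Shannon's entropy is $\sum_i(x_i\log x_i-x_i)$. Both have $\alpha(h)=0$ [2], and this is a general fact.

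**Proposition 2.2** *If $h\in\mathcal G(\Omega)$ and $\Omega$ is not the whole space, then $\alpha(h)=0$.*

**Proof** Take $x\in\Omega$ and a boundary point $b$. For $0\le t<1$, let $x_t=x+t(b-x)$ and $f(t)=D_h(x_t,x)$. Then $D_h(x,x_t)=tf'(t)-f(t)$. If $\alpha(h)>0$, we get $tf'\le Mf$ with $M=1+1/\alpha(h)$. Hence $f(t)/t^M$ is nonincreasing, so $f$ and $f'$ stay bounded as $t\to1$. This contradicts Definition 2.1. □

### 2.2 Inertial symmetry coefficient

**Definition 2.3** For $h\in\mathcal G(\Omega)$ and $w,a\in[0,1]$, the *inertial symmetry coefficient* is

$$\chi(h;w,a)=\inf\frac{D_h(x,x^+)+wD_h(x^+,\bar x)}{D_h(x^+,x)}.$$

The infimum runs over $x^-,x,x^+\in\Omega$ and $\alpha\in[0,a]$ such that $x^+\ne x$ and $\bar x=x+\alpha(x-x^-)\in\Omega$.

It follows at once that

$$\chi(h;w,a)\ge\chi(h;0,a)=\alpha(h),\qquad \chi(h;w,a)\ge w\,\chi(h;1,a).\tag{3}$$

**Definition 2.4** A kernel $h\in\mathcal G(\Omega)$ is a *logarithmic mixture* if $D_h=D_q+\int D_{h_s}\,d\mu(s)$ on $\Omega\times\Omega$. Here $q$ is a convex quadratic, $\mu$ is a nonnegative measure, and $h_s=-\log\det A_s$, where $A_s$ is an affine map into symmetric matrices that is positive definite on $\Omega$.

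**Example 1** Burg's entropy, its regularization by a quadratic [5, Remark 3.9], and the strictly convex logarithmic barriers of polyhedra and spectrahedra are logarithmic mixtures. The identity

$$t\log t-t+1=\int_0^\infty\rho\Big(\frac{t+s}{1+s}\Big)\,ds,$$

applied to coordinates or to eigenvalues, shows the same for the Shannon, Fermi–Dirac and von Neumann entropies. The Hellinger kernel $-\sqrt{1-\|x\|^2}$ is one as well, because $2\pi\sqrt t=\int_0^\infty\log(1+t/s)\,s^{-1/2}ds$ and $1+s-\|x\|^2=\det\begin{pmatrix}1+s&x^T\\x&I\end{pmatrix}$.

**Lemma 2.5** *If $h$ is a logarithmic mixture, then all points as in Definition 2.3 satisfy*

$$D_h(x^+,x)\le(1+a)\big(D_h(x,x^+)+D_h(x^+,\bar x)\big).\tag{4}$$

*Consequently $\chi(h;w,a)\ge w/(1+a)$.*

**Proof** Put $S=1+a$. We first show that

$$\rho(r)/S\le\rho(1/r)+\rho(rt)\qquad\text{for } r>0,\ t\ge1/S.\tag{5}$$

For $r\le1$, this follows from $\rho(1/r)-\rho(r)=1/r-r+2\log r\ge0$. For $1\le r\le S$, it follows from

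$$r\rho(1/r)-\rho(r)=(1+r)\log r-2(r-1)\ge0.$$

For $r\ge S$ we have $\rho(rt)\ge\rho(r/S)$. The function $\rho(1/r)+\rho(r/S)-\rho(r)/S$ is nonnegative at $r=S$, and its derivative is $r^{-1}(1/S-1/r)\ge0$. This proves (5).

Inequality (4) is linear in $h$ and trivial for convex quadratics, so it suffices to treat $h=-\log\det A$. After a congruence we may assume that $A(x)=I$ and $A(x^+)=\operatorname{diag}(r_i)$. Then

$$A(\bar x)=(1+\alpha)I-\alpha A(x^-)\preceq SI,$$

so the diagonal entries of $T=A(\bar x)^{-1}$ are at least $1/S$. By Hadamard's inequality $\det T\le\prod_iT_{ii}$,

$$D_h(x^+,\bar x)=\sum_i(r_iT_{ii}-1-\log r_i)-\log\det T\ \ge\ \sum_i\rho(r_iT_{ii}).$$

Since $D_h(x^+,x)=\sum_i\rho(r_i)$ and $D_h(x,x^+)=\sum_i\rho(1/r_i)$, summing (5) gives (4). □

**Lemma 2.6** *For Shannon's entropy and $0\le w\le0.7$, we have $\chi(h;w,a)\ge w$.*

**Proof** By separability and homogeneity, it suffices to treat one coordinate with $x=1$, $x^+=r$ and $\bar x=s\in(0,2]$. Minimizing over $r$ gives

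$$\begin{aligned}D_h(1,r)+wD_h(r,s)-wD_h(r,1)&=r(1-w\log s)-1-\log r+w(s-1)\\&\ge\log(1-w\log s)+w(s-1)=:f(s).\end{aligned}$$

We have $f(1)=0$ and $f'(s)=w(1-1/m(s))$, where $m(s)=s(1-w\log s)$. On $(0,1]$, $0<m(s)\le s(1-\log s)\le1$. On $[1,2]$, $m\ge1$, because $m$ is concave, $m(1)=1$ and $m(2)>1$. Hence $f\ge0$. □

### 2.3 Self-concordant barriers

Let $h$ be a $\nu$-self-concordant barrier of $\Omega$, with $\nu\ge1$ and positive definite Hessian. Write $\|v\|_x=\langle\nabla^2h(x)v,v\rangle^{1/2}$. We use the following facts from [10, Sects. 4.1–4.2].

- **(S1)** If $\|v\|_x<1$, then $x+v\in\Omega$. If $x\pm v\in\Omega$, then $\|v\|_x\le\nu+2\sqrt\nu\le3\nu$.
- **(S2)** $|\langle\nabla h(x),v\rangle|\le\sqrt\nu\,\|v\|_x$, and $D_h(x+v,x)\ge\rho(1+\|v\|_x)$.
- **(S3)** If $r=\|v\|_x<1$, then $r/(1+r)\le\|v\|_{x+tv}\le r/(1-r)$ for $t\in[0,1]$.

**Lemma 2.7** *Such a barrier satisfies $\chi(h;w,a)\ge w/(122\,\nu^{3/2})$.*

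**Proof** Put $\Sigma=D_h(x,x^+)+D_h(x^+,\bar x)$, $r=\|x-x^+\|_{x^+}$ and $\bar r=\|x^+-\bar x\|_{\bar x}$. By (3), it suffices to show that $D_h(x^+,x)\le122\,\nu^{3/2}\Sigma$.

If $r\le1/2$, then by (S3) the second derivative of $h$ along $[x^+,x]$ varies by a factor of at most $9$. Hence $D_h(x^+,x)\le9D_h(x,x^+)$.

If $r>1/2$, then $\Sigma\ge\rho(3/2)>1/11$. Both points $x\pm(\bar x-x)$ lie in $\Omega$, so $\|\bar x-x\|_x\le3\nu$. Since $x=(\bar x+\alpha x^-)/(1+\alpha)$, we have $x\pm v/(1+\alpha)\in\Omega$ whenever $\|v\|_{\bar x}<1$. Hence $\|\cdot\|_x\le6\nu\|\cdot\|_{\bar x}$. Using (S2) and $t\le1+2\rho(1+t)$, we obtain

$$\begin{aligned}D_h(x^+,x)&\le\langle\nabla h(x^+)-\nabla h(x),x^+-x\rangle\le\sqrt\nu\,(r+6\nu\bar r+3\nu)\\&\le\nu^{3/2}(10+12\Sigma)\le122\,\nu^{3/2}\Sigma.\qquad\square\end{aligned}$$

**Remark 2.8** Every open convex set without lines has a self-concordant barrier [11], and on a lineality space one can add a quadratic. Thus, in contrast with Proposition 2.2, every abstract set carries a kernel with $\chi(h;w,a)>0$ for all $w>0$.

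## 3 Algorithm and convergence

**Assumption 3.1**

(i) $F$, $G$ and $H$ are proper and lower semicontinuous, $H$ is biconvex, and $\Phi$ is bounded below and coercive on $\bar X\times\bar Y$.

(ii) $h\in\mathcal G(X)$, and $F$ is continuously differentiable on $X$. There are $L_h>0$ and $l_h\in[0,L_h]$ such that $L_hh-F$ and $l_hh+F$ are convex on $X$.

(iii) The same holds for $(G,\psi)$ on $Y$, with constants $L_\psi$ and $l_\psi$.

The case $l_h=L_h$ is the GL-smad condition of [5], and $l_h=0$ means that $F$ is convex.

### 3.1 The IASABP algorithm

We state Algorithm 2 of [5] with constant step sizes. We allow $a=1$, the value used in the experiment there.

---

**Algorithm 1** IASABP

Choose $0<\tau<1/L_h$, $0<\sigma<1/L_\psi$, $\eta,\theta\in(0,1)$ and $a\in(0,1]$. Let $(x^{-1},y^{-1})=(x^0,y^0)\in(X\times Y)\cap\operatorname{dom}H$. For $k=0,1,\dots$:

1. Pick $\alpha_k^0\in[0,a]$. Let $\alpha_k$ be the first of $\alpha_k^0,\eta\alpha_k^0,\eta^2\alpha_k^0,\dots$ for which $\bar x^k=x^k+\alpha_k(x^k-x^{k-1})$ lies in $X$ and satisfies (2). Set
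$$x^{k+1}=\arg\min_{x\in\bar X}\Big\{H(x,y^k)+\langle\nabla F(\bar x^k),x\rangle+\tfrac1\tau D_h(x,\bar x^k)\Big\}.$$
2. Pick $\beta_k^0\in[0,a]$ and find $\bar y^k$ in the same way, with $(\psi,\sigma,L_\psi)$ in place of $(h,\tau,L_h)$. Set
$$y^{k+1}=\arg\min_{y\in\bar Y}\Big\{H(x^{k+1},y)+\langle\nabla G(\bar y^k),y\rangle+\tfrac1\sigma D_\psi(y,\bar y^k)\Big\}.$$

---

The line searches terminate, and the subproblems have unique solutions, which lie in $X$ and $Y$; see [5, Remark 3.1 and the proof of Proposition 3.2]. We write $z^k=(x^k,y^k)$ and

$$w_h=1-\tau L_h,\qquad \vartheta_h=\theta\,\frac{1+\tau l_h}{1+\tau L_h}\le\theta,\qquad \chi_h=\chi(h;w_h,a).$$

The numbers $w_\psi$, $\vartheta_\psi$ and $\chi_\psi$ are defined likewise.

### 3.2 Rate of convergence

Define

$$J_k=\Phi(z^k)+\frac{\vartheta_h}{\tau}D_h(x^k,x^{k-1})+\frac{\vartheta_\psi}{\sigma}D_\psi(y^k,y^{k-1}),$$

$$R_h^k=D_h(x^k,x^{k+1})+w_hD_h(x^{k+1},\bar x^k)-\vartheta_hD_h(x^{k+1},x^k),$$

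and define $R_\psi^k$ in the same way.

**Lemma 3.1** *Under Assumption 3.1, $J_{k+1}\le J_k-R_h^k/\tau-R_\psi^k/\sigma$ for all $k\ge0$.*

**Proof** The optimality condition of the $x$-subproblem is

$$\tau^{-1}\big(\nabla h(\bar x^k)-\nabla h(x^{k+1})\big)-\nabla F(\bar x^k)\in\partial_xH(x^{k+1},y^k).\tag{6}$$

By convexity of $H(\cdot,y^k)$ and the three point identity,

$$\begin{aligned}H(x^{k+1},y^k)-H(x^k,y^k)\le{}&-\langle\nabla F(\bar x^k),x^{k+1}-x^k\rangle\\&+\tau^{-1}\big(D_h(x^k,\bar x^k)-D_h(x^k,x^{k+1})-D_h(x^{k+1},\bar x^k)\big).\end{aligned}$$

Assumption 3.1 (ii) gives

$$F(x^{k+1})-F(x^k)\le\langle\nabla F(\bar x^k),x^{k+1}-x^k\rangle+L_hD_h(x^{k+1},\bar x^k)+l_hD_h(x^k,\bar x^k).$$

Adding the two inequalities and using (2), we get

$$\tau\big(\Phi(x^{k+1},y^k)-\Phi(z^k)\big)\le\vartheta_hD_h(x^k,x^{k-1})-\vartheta_hD_h(x^{k+1},x^k)-R_h^k.$$

The same estimate for the $y$-block completes the proof. □

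**Theorem 3.2** *Suppose that Assumption 3.1 holds, $\vartheta_h<\chi_h$ and $\vartheta_\psi<\chi_\psi$. Let*

$$\Delta_k=D_h(x^{k+1},x^k)+D_h(x^k,x^{k+1})+D_\psi(y^{k+1},y^k)+D_\psi(y^k,y^{k+1}),$$

$$\gamma=\min\Big\{\frac{\chi_h-\vartheta_h}{\tau(1+\chi_h)},\ \frac{\chi_\psi-\vartheta_\psi}{\sigma(1+\chi_\psi)}\Big\}.$$

*Then $\{J_k\}$ is nonincreasing, $\{z^k\}$ is bounded, and*

$$\sum_{k=0}^\infty\Delta_k\le\frac{\Phi(z^0)-\inf\Phi}{\gamma},\qquad \min_{0\le k\le K}\Delta_k\le\frac{\Phi(z^0)-\inf\Phi}{\gamma(K+1)},$$

*where the infimum is over $\bar X\times\bar Y$.*

**Proof** Let $Q=D_h(x^k,x^{k+1})+w_hD_h(x^{k+1},\bar x^k)$. By Definition 2.3, $D_h(x^{k+1},x^k)\le Q/\chi_h$. Hence

$$R_h^k\ge(1-\vartheta_h/\chi_h)Q,\qquad D_h(x^{k+1},x^k)+D_h(x^k,x^{k+1})\le(1+1/\chi_h)Q.$$

The same holds for $\psi$, so Lemma 3.1 gives $J_{k+1}\le J_k-\gamma\Delta_k$. Now sum over $k$, using $J_0=\Phi(z^0)$ and $J_k\ge\Phi(z^k)$. Boundedness follows from coercivity. □

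**Remark 3.3** By (3), Theorem 3.2 applies whenever the condition $\theta<\min\{\alpha(h),\alpha(\psi)\}$ of [5] holds. Together with Lemmas 2.5–2.7, it gives the sufficient conditions in the table of Section 1.

### 3.3 Global convergence of IASABP

Near the boundary, small Bregman steps do not certify criticality [4]. For Burg's entropy we can say more, and we can include the threshold value itself.

**Assumption 3.2**

(i) $X=\mathbb R^n_{++}$, $h$ is Burg's entropy, $Y=\mathbb R^m$ and $\psi=\frac12\|\cdot\|^2$.

(ii) $H$ is real-valued, and $\partial_xH\times\partial_yH\subset\partial H$ everywhere.

(iii) $F$ is continuously differentiable near each point of $\bar X$ at which it is finite.

A real-valued biconvex function is continuous [14, Theorem 10.7]. Its partial subdifferentials are therefore locally bounded and have closed graphs.

**Theorem 3.4** *Suppose that Assumptions 3.1 and 3.2 hold and $\vartheta_h\le w_h/(1+a)$.*

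*(i) If $z^k\to\hat z=(\hat x,\hat y)$, then $\hat z$ is critical:*
$$0\in(\nabla F(\hat x),\nabla G(\hat y))+\partial H(\hat z)+N_{\bar X\times\bar Y}(\hat z).$$

*(ii) If $F$, $G$ and $H$ are convex and $\Phi$ is strictly convex on its domain, then $\{z^k\}$ converges to the solution of (1).*

**Proof** By (4), $R_h^k\ge\tau L_hD_h(x^k,x^{k+1})$. Also $R_\psi^k\ge\frac{1-\theta}2\|y^{k+1}-y^k\|^2$. Lemma 3.1 shows that these quantities are summable and that $\Phi(z^k)\le\Phi(z^0)$. So $\{z^k\}$ is bounded, and $\Phi$ is finite at its cluster points.

Put $u_i^k=x_i^{k-1}/x_i^k-1$. Then $D_h(x^{k-1},x^k)=\sum_i\rho(1+u_i^k)$ and $\bar x_i^k=x_i^k(1-\alpha_ku_i^k)$. It follows that

$$\sum_k\|u^k\|^2<\infty,\qquad z^{k+1}-z^k\to0,\qquad(\bar x^k,\bar y^k)-z^k\to0.$$

When $u^k=0$, we may reset $\alpha_k=0$ without changing the iterates. Expanding (2) to second order then gives $\alpha_k^2\le\theta+o(1)$. Thus $\alpha_k\le q$ for some $q<1$ and all large $k$.

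Condition (6) reads

$$1/x_i^{k+1}=1/\bar x_i^k+\tau g_i^k,\qquad g^k\in\nabla F(\bar x^k)+\partial_xH(x^{k+1},y^k).\tag{7}$$

Let $\hat z$ be a cluster point and $I=\{i:\hat x_i=0\}$. Along a subsequence with $z^k\to\hat z$, the vectors $g^k$ are bounded. By (7), their cluster points lie in the compact convex set

$$\mathcal K=\{g\in\nabla F(\hat x)+\partial_xH(\hat z):\ g_i=0\text{ for }i\notin I\}.$$

In particular $\mathcal K\ne\emptyset$. The $y$-subproblem gives $0\in\nabla G(\hat y)+\partial_yH(\hat z)$ in the same way.

(i) By Assumption 3.2 (ii), it suffices to find $g\in\mathcal K$ with $g\ge0$. If there is none, separation gives a nonzero $d\ge0$, supported on $I$, with $\langle g,d\rangle<0$ on $\mathcal K$. Then $\langle g^k,d\rangle\le0$ for large $k$, while $W_k=\sum_id_i/x_i^k\to+\infty$. We have

$$\frac1{\bar x_i^k}=\frac1{x_i^k}+\alpha_k\Big(\frac1{x_i^k}-\frac1{x_i^{k-1}}\Big)+\frac{O(\|u^k\|^2)}{x_i^k}.$$

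Hence (7) yields, for some constant $C$ and all large $k$,

$$W_{k+1}-W_k\le\alpha_k(W_k-W_{k-1})+C\|u^k\|^2W_k.$$

Following [1], put $m_k=\max\{W_k-W_{k-1},0\}$, so that $m_{k+1}\le qm_k+C\|u^k\|^2W_k$. The sequence $V_k=W_k+qm_k/(1-q)$ satisfies

$$V_{k+1}\le W_k+\frac{m_{k+1}}{1-q}\le\Big(1+\frac{C\|u^k\|^2}{1-q}\Big)V_k.$$

It is therefore bounded, which contradicts $W_k\to+\infty$.

(ii) For a cluster point $\hat z$ and $g\in\mathcal K$, the vector $(g,0)$ is a subgradient of $\Phi$ at $\hat z$. Thus $\hat z$ is the unique minimizer of $\Phi$ on the face $\{x\ge0:x_I=0\}\times\mathbb R^m$. There are consequently at most $2^n$ cluster points. Since $z^{k+1}-z^k\to0$, the sequence converges, and by (i) its limit solves (1). □

### 3.4 Exactness of the thresholds

In this subsection we drop the subscript $h$ from $L$, $l$, $w$ and $\vartheta$.

**Theorem 3.5** *Let $h(x)=\varphi(x_1)+\varphi(x_2)$ on $X=\mathbb R^2_{++}$, where either*

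$$\varphi(t)=-\log t,\quad\chi_*=\frac w{1+a},\qquad\text{or}\qquad\varphi(t)=t\log t-t,\quad\chi_*=w.$$

*Fix $L>0$, $l\in[0,L]$, $\tau\in(0,1/L)$, $a\in(0,1]$ and $\eta,\theta\in(0,1)$ such that $\vartheta>\chi_*$, and take $\alpha_k^0=a$ for all $k$. Then there are $F\in C^1(\mathbb R^2)$, a strongly convex $H_0:\mathbb R^2\to\mathbb R$ and a nonempty open set $U\subset X$ with the following properties.*

*(i) With $Y=\mathbb R$, $G=0$, $\psi(y)=y^2/2$ and $H(x,y)=H_0(x)+y^2/2$, Assumption 3.1 holds with the given $L$ and $l$. If $l=0$, then $\Phi$ is strongly convex.*

*(ii) For every $x^0\in U$, the sequence $\{x^k\}_{k\ge1}$ runs periodically through four distinct points of $X$, none of which is critical for $F+H_0$.*

The mechanism is as follows. One coordinate jumps away from the boundary, which makes the right side of (2) large. The test then allows the other coordinate to be extrapolated almost to the boundary, and this restores more energy than the jump consumed.

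**Proof** Put $p=-\varphi'$, $w'=1+\tau l$ and $\kappa=\theta/(1+\tau L)$, so that $\vartheta=w'\kappa$. For both kernels, $D_\varphi(1,t)\sim p(t)\to\infty$ as $t\to0$. On the region visited, $F$ will equal $L\varphi(x_1)-l\varphi(x_2)$. By (6), the subproblem then maps $\bar x$ to $x$ if and only if

$$-\Pi(\bar x,x)\in\tau\,\partial H_0(x),\qquad\text{where }\ \Pi(\bar x,x)=\big(wp(\bar x_1)-p(x_1),\ w'p(\bar x_2)-p(x_2)\big).\tag{8}$$

Fix $\chi_*<e_1<e_2<e_3<\vartheta$, and then $\delta\in(0,\chi_*/2)$ such that

$$\chi_*+2\delta+\delta/a<e_1,\qquad e_2+\delta<e_3(1-\delta).\tag{9}$$

*Step 1: the cycle.* Below we choose numbers $0<u_4<u_1<u_3$ that depend on an integer $j$ and tend to $0$ as $j\to\infty$. All symbols $O$ and $o$ refer to this limit. Let $c=p(u_1)\to\infty$. Define $t_*\to0$ by $p(t_*)=e_3c/w'$, and put $v=1+(1-t_*)/a$. The cycle is

$$q_1=(u_1,v),\qquad q_2=(1,1),\qquad q_3=(u_3,\delta),\qquad q_4=(u_4,v),$$

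with indices modulo $4$. Let $\bar q_i$ be the output of the line search for the pair $(q_{i-1},q_i)$, and let $P_{i+1}=\Pi(\bar q_i,q_{i+1})$.

For the pair $(q_1,q_2)$, the first trial point is $(1+a(1-u_1),t_*)$. The two sides of (2) are $(e_3/w'+o(1))c$ and $(\kappa+o(1))c$, so this point is accepted for large $j$. Hence

$$P_3=\big(-p(u_3)+O(1),\ e_3c+O(1)\big).\tag{10}$$

We shall arrange the following for large $j$.

- **(a)** $p(u_3)\le\delta c$.
- **(b)** The first components satisfy $2c\le P_{1,1}<P_{4,1}=O(c)$. The second components $P_{1,2}$ and $P_{4,2}$ are $O(1)$.
- **(c)** The set $Z=(0,u_4]\times[v/2,3v/2]$, which contains $q_4$, has $\bar q_4$ in its interior. For each $x\in Z$, the output $\bar x$ for the pair $(x,q_1)$ satisfies $|\Pi_1(\bar x,q_2)-\chi_*c|\le\delta c$ and $|\Pi_2(\bar x,q_2)|\le\delta c/2$.

In (c) we always have $\bar x\in[u_1,2u_1]\times[v/2,3v/2]$, so the bound on $\Pi_2$ is automatic.

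*Step 2: choice of $u_1,u_3,u_4$.* Let $\alpha,\alpha'$ belong to the grid $\{a\eta^i:i\ge0\}$, with $\alpha=a\eta^j$ and $\alpha'<1/2$. For $s,s'\in(0,1-\eta]$, set

$$u_3=\frac{\alpha}{1+\alpha-s},\qquad u_4=\frac{\alpha'u_3}{1+\alpha'-s'}.$$

For the pair $(q_2,q_3)$, the parameter $\alpha$ produces the first coordinate $su_3$. Any larger grid value produces at most $u_3(1-(1-s)/\eta)\le0$ and is rejected. The same applies to $\alpha'$ and the pair $(q_3,q_4)$. Therefore

$$\bar q_3=\big(su_3,\ \delta-\alpha(1-\delta)\big),\qquad\bar q_4=\big(s'u_4,\ v+\alpha'(v-\delta)\big),\tag{11}$$

provided that these two points pass (2). Formula (11) then gives $\bar q_4\in\operatorname{int}Z$ and the bounds on the second components in (b).

*Burg's entropy.* Take $s'=1-\eta$, and take $\alpha'$ and $s$ independent of $j$. Put $r=\sqrt{\alpha'/(\eta+\alpha')}$ and $u_1=ru_3$, so that $u_4=ru_1$. Choose $\alpha'$ so small that

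$$r\le\delta,\qquad\frac w{s'r}\ge3,\qquad\rho(1/s')+\rho(1/2)\le\kappa\rho(r^2),\qquad\tfrac12\le\kappa\rho(1/r).$$

The third inequality shows that $\bar q_4$ passes (2). The point $\bar q_3$ passes for large $j$, since $D_h(q_3,\bar q_3)=O(1)$ and $D_h(q_3,q_2)\to\infty$. Moreover,

$$p(u_3)=rc,\qquad P_{1,1}=\Big(\frac w{s'r}-1\Big)c,\qquad P_{4,1}=\Big(\frac{wr}s-\frac1r\Big)c.$$

So (a) and (b) hold if $s$ is small enough.

For $x\in Z$, the first trial point $\bar x$ for $(x,q_1)$ satisfies $D_h(q_1,\bar x)\le\rho(1/2)+\rho(2)=\frac12$, while $D_h(q_1,x)\ge\rho(1/r)$. It is therefore accepted. Since $\bar x_1/u_1\in[1+a-ar,\,1+a]$, we get $-1\le\Pi_1(\bar x,q_2)-\chi_*c\le rc$, and (c) follows.

*Shannon's entropy.* Choose integers $N>1/\delta$, $N'>3(N+1)/w$ and $N''>N+N'$. Take

$$\alpha'=a\eta^{Nj},\qquad s'=\eta^{N'j},\qquad s=\eta^{N''j},\qquad u_1=2u_4.$$

Since $D_\varphi(t,st)\le t\log(1/s)$, both $D_h(q_3,\bar q_3)$ and $D_h(q_4,\bar q_4)$ tend to $0$. The corresponding right sides of (2) stay away from $0$ because of the second coordinate. Hence (11) holds for large $j$.

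With $\Lambda=j\log(1/\eta)$ we have, up to $O(1)$ terms,

$$p(u_3)=\Lambda,\quad c=(N+1)\Lambda,\quad P_{1,1}=w(N+1+N')\Lambda-c,\quad P_{4,1}=w(1+N'')\Lambda-c.$$

This gives (a) and (b). In (c), $\bar x_1\in[u_1,2u_1]$ gives $\Pi_1(\bar x,q_2)=wc+O(1)$, as required.

*Step 3: interpolation inequalities.* Define

$$E_1=e_1c,\qquad E_2=0,\qquad E_3=e_2c,\qquad E_4=E_1+\tfrac12(P_{1,1}+P_{4,1})(u_1-u_4),$$

so that $E_1<E_4=(e_1+o(1))c$. Let

$$B_2=[(\chi_*-2\delta)c,\ (\chi_*+2\delta)c]\times[-\delta c,\delta c],\qquad B_i=\{P_i\}\quad(i\ne2).$$

We claim that, for large $j$,

$$E_i+\langle P,q_i-q_{i'}\rangle<E_{i'}\qquad\text{for all }P\in B_i\text{ and }i'\ne i.\tag{12}$$

- For $i=2$, the left side is at most $(\chi_*+2\delta+\delta/a)c<e_1c\le E_{i'}$.
- For $i=3$, by (10), (a) and (9), it is at most $(e_2+\delta-e_3(1-\delta)+o(1))c<0\le E_{i'}$.
- For $i\in\{1,4\}$ and $i'=2$, by (b), it is at most $(e_1-2+o(1))c<0$.
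- For $i\in\{1,4\}$ and $i'=3$, it equals $(e_1+o(1))c<e_2c$.
- For $\{i,i'\}=\{1,4\}$, inequality (12) is equivalent to $P_{1,1}<P_{4,1}$.

*Step 4: the problem.* Fix a large $j$. Enlarge $B_1,B_3,B_4$ to small closed squares centered at $P_1,P_3,P_4$, keeping (12). For a small $\varepsilon>0$, define

$$\tau H_0(x)=\max_{1\le i\le4}\ \max_{P\in B_i}\big\{E_i+\langle P,q_i-x\rangle\big\}+\frac\varepsilon2\|x\|^2.$$

By (12), only the index $i$ is active near $q_i$. Hence $\tau\,\partial H_0(q_i)=\varepsilon q_i-B_i$, and (8) with $x=q_i$ becomes

$$\Pi(\bar x,q_i)+\varepsilon q_i\in B_i.\tag{13}$$

For small $\varepsilon$, (13) holds in each of these cases:

- $i=1$, with $\bar x$ in a small open neighborhood $U\subset Z$ of $\bar q_4$;
- $i=2$, with any $\bar x$ arising in (c);
- $i\in\{3,4\}$, with $\bar x=\bar q_{i-1}$.

All the points involved have their coordinates in a compact interval of $(0,\infty)$. Let $\tilde\varphi$ equal $\varphi$ on that interval and continue it along its tangent lines. Set $F(x)=L\tilde\varphi(x_1)-l\tilde\varphi(x_2)$. Both $\tilde\varphi$ and $\varphi-\tilde\varphi$ are convex, so $Lh-F$ and $lh+F$ are convex. Since $F$ is Lipschitz and $H$ is strongly convex, $\Phi$ is coercive. If $l=0$, then $F$ is convex. This proves (i).

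If $x^0\in U$, then $\bar x^0=x^0$, so $x^1=q_1$, and (c) gives $x^2=q_2$. The next iterates are $q_3,q_4,q_1$. Since $q_4\in Z$, they are followed by $q_2$, and the sequence is periodic.

Finally, $q_i$ is critical if and only if (13) holds with $\bar x=q_i$. The vector $\Pi(q_i,q_i)$ has a nonpositive first component and a second component of size $O(1)$. The first components in $B_1,B_2,B_4$, and the second components in $B_3$, exceed a fixed positive multiple of $c$. So no $q_i$ is critical when $j$ is large. □

**Remark 3.6**

(i) The cycle persists in every dimension $n>2$: add $\sum_{i>2}(x_i-1)^2$ to $H$ and start the new coordinates at $1$.

(ii) As $\tau L\to1$, we have $\chi_*\to0$ while $\vartheta\ge\theta/2$. For these two kernels, therefore, no $\theta>0$ is safe for all $\tau<1/L$. Any improvement of the condition $\theta<\alpha(h)$ must involve the step size.

(iii) If $D_h(x^k,x^{k-1})$ is replaced by $D_h(x^{k-1},x^k)$ in (2), the proof of Lemma 3.1 telescopes as in [16] and excludes cycles for every $\theta<1$. The order of the two arguments thus changes the behavior of the algorithm, and not only its analysis.

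Theorems 3.4 and 3.5 with $l=0$ give a complete answer for Burg's entropy on strictly convex problems.

**Corollary 3.7** *Let $n\ge2$ and $\alpha_k^0=a$ for all $k$, and fix $L_h$, $\tau$ and $\eta$. Consider the problems that satisfy Assumptions 3.1 and 3.2, with $F$, $G$ and $H$ convex and $\Phi$ strictly convex on its domain. IASABP converges to the solution of every such problem, from every initial point, if and only if*

$$\theta\le\frac{1-\tau^2L_h^2}{1+a}.\tag{14}$$

## 4 Poisson linear inverse problem

Let $A$ be a nonnegative matrix without zero rows, and let $b\ge0$ be nonzero. The data term

$$F(x)=\sum_i\big\{(Ax)_i-b_i\log(Ax)_i\big\}$$

is convex and satisfies Assumption 3.1 (ii) for Burg's entropy, with $L_h=\|b\|_1$ and $l_h=0$ [2].

The experiment in [5] takes $G(y)=\frac\lambda2\|y\|^2$ and $H(x,y)=\frac\mu2\|x-y\|^2$, with $\lambda,\mu>0$. This objective is strongly convex, and Assumptions 3.1 and 3.2 hold. By Theorem 3.4, under (14) IASABP converges to its minimizer from every initial point, even when the minimizer lies on the boundary. If the inequality in (14) is strict, the rate of Theorem 3.2 holds as well.

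Condition (14) cannot be relaxed for Poisson problems with general strongly convex regularizers. Take the Burg case of Theorem 3.5 with $l=0$. Use $\varphi$ in place of $\tilde\varphi$, and move the linear term $x_1+x_2$ from $H_0$ to $F$. The iterates do not change, and

$$F(x)=x_1+x_2-L\log x_1$$

is the Poisson term with $A=I$, $b=(L,0)$ and $L=\|b\|_1$.

The values $\theta=0.99$ and $a=1$ used in [5] violate (14) for every step size. For these values, and for every $\tau<1/L$ and $\eta\in(0,1)$, there is thus a two-dimensional strongly convex Poisson problem on which IASABP cycles from an open set of initial points. Its regularizer is not the Tikhonov one, so this does not conflict with the runs reported in [5].

## 5 Conclusions

The symmetry coefficient vanishes on every proper abstract set, but the line search of IASABP can be controlled there by the inertial symmetry coefficient. For constant step sizes, this gives the $O(1/K)$ rate for logarithmic mixtures under a condition independent of the dimension, and for all self-concordant barriers under a condition depending on the barrier parameter. In dimension at least two, the resulting threshold is exact for Burg's entropy, and for Shannon's entropy when $\tau L_h\ge0.3$.

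Two questions remain open. For Shannon's entropy with $\tau L_h<0.3$, our results only place the threshold for $\vartheta_h$ between $w_h/(1+a)$ and $w_h$. We also do not know whether the Tikhonov model of Section 4 can itself fail to converge when (14) is violated.
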